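# The Maximum-weight Stable Matching Problem with Ties: The Limits of Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Ding, Hu and Zang proved that, under strict preferences, the Rothblum system of a graph is totally dual integral whenever the polytope it defines is integral. We determine how far this theorem extends to weakly stable matchings with ties. Among all preference systems that have an integral polytope and $t$ vertices with ties, the largest possible gap between the minimum cost of a stable cover and the maximum weight of a stable matching is exactly $\lfloor t/2\rfloor$. So the theorem survives one vertex with ties and fails with two. For any number of ties, we show that integrality of the polytope still guarantees half-integral optimal dual solutions, and that it guarantees total dual integrality when the graph is bipartite.

**Key words.** Stable matching, ties, integral polytope, total dual integrality, min-max relation.

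## 1 Introduction

Let $G=(V,E)$ be a simple graph, and let $\delta(v)$ denote the set of edges at a vertex $v$. A *preference system* $(G,\preceq)$ gives each $v$ a weak order $\preceq_v$ on $\delta(v)$, where $e\preceq_v f$ means that $v$ likes $e$ at least as much as $f$. An indifference class with two or more edges is a *tie*, and a vertex having a tie is *tied*. A system without ties is *strict*. For $e=uv$, put
$$\varphi_u(e)=\{f\in\delta(u):f\preceq_u e\},\qquad \psi_u(e)=\{f\in\delta(u):e\preceq_u f\},$$
and let $\varphi(e)=\varphi_u(e)\cup\varphi_v(e)$ and $\psi(e)=\psi_u(e)\cup\psi_v(e)$. A matching *dominates* $e$ at $u$ if it meets $\varphi_u(e)$. It is *stable* if it dominates every edge at some end. In the presence of ties this notion is known as weak stability.

The stable matchings are the integral solutions of the *Rothblum system* $\pi(G,\preceq)$:
$$x(\delta(v))\le 1\quad(v\in V),\qquad x(\varphi(e))\ge 1\quad(e\in E),\qquad x(e)\ge0\quad(e\in E).$$
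Its solution set is the *fractional stable matching polytope* $FSM(G,\preceq)$. This polytope is nonempty for strict systems [1], and hence, by breaking ties, for all systems.

Given $w\in\mathbb Z^E$, let $\nu(w)$ be the maximum weight of a stable matching. Following Chen, Ding, Hu and Zang [3], a *stable cover* is a pair $(y,z)\in\mathbb Z_+^V\times\mathbb Z_+^E$ with
$$y(u)+y(v)-z(\psi(uv))\ge w(uv)\qquad(uv\in E).$$
Its cost is $y(V)-z(E)$, and $\tau(w)$ denotes the minimum cost. Stable covers are the integral feasible solutions of the dual of $\max\{w^Tx:x\in FSM(G,\preceq)\}$. The system is *totally dual integral* (TDI) if this dual has an integral optimal solution for every $w\in\mathbb Z^E$. It is *totally dual half-integral* if the dual always has a half-integral optimal solution. If $\pi(G,\preceq)$ is TDI, then its polytope is integral [4]. If the polytope is integral, then being TDI means that $\tau(w)=\nu(w)$ for all $w$.

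For strict systems the following results are known.

**Theorem 1.1** (Rothblum [15]; Király–Pap [11]) *If $(G,\preceq)$ is strict and $G$ is bipartite, then $FSM(G,\preceq)$ is integral and $\pi(G,\preceq)$ is TDI.*

**Theorem 1.2** (Chen–Ding–Hu–Zang [3]) *If $(G,\preceq)$ is strict, then $\pi(G,\preceq)$ is TDI if and only if $FSM(G,\preceq)$ is integral.*

It is also shown in [3] that these conditions hold exactly when the first phase of Irving's algorithm leaves a bipartite graph. Farczadi and Guričanová [5] enlarged the resulting class of tractable strict systems. Barbato and Lancini [2] proved that the stable marriage polytope is box-TDI. Xiao [20] and the preprint [21] proved an analogue of Theorem 1.2 for kernels in line multigraphs, in the hereditary setting where integrality is assumed for every induced subdigraph. With ties, finding a largest stable matching is NP-hard even in bipartite graphs [13], and the Rothblum system has been studied mainly through its integrality gap [10, 12].

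The purpose of this paper is to find the exact point at which Theorem 1.2 fails when ties are admitted, and to measure the failure.

**Theorem 1.3** *Let $t\ge0$ be an integer.*

*(i) There is a preference system with $t$ tied vertices and integral $FSM(G,\preceq)$ such that $\tau(\mathbf 1)-\nu(\mathbf 1)=\lfloor t/2\rfloor$. It has maximum degree at most three, and each tie has two edges.*

*(ii) Every preference system with $t$ tied vertices and integral $FSM(G,\preceq)$ satisfies $\tau(w)-\nu(w)\le\lfloor t/2\rfloor$ for all $w\in\mathbb Z^E$.*

**Corollary 1.4** *Theorem 1.2 remains true when one vertex has an arbitrary weak order. It is false when two vertices have one tie of two edges each.*

In Section 2 we associate a *split graph* $G^*$ with every system whose polytope is integral. It takes over the role of the phase-one graph in [3]. Certain nonbipartite components of $G^*$, called *odd components*, account for the whole gap.

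**Theorem 1.5** *Let $(G,\preceq)$ have arbitrary ties, and suppose that $FSM(G,\preceq)$ is integral. Then*

*(i) $\pi(G,\preceq)$ is totally dual half-integral;*

*(ii) $\pi(G,\preceq)$ is TDI if and only if $G^*$ has no odd component; and*

*(iii) if $G$ is bipartite, then $\pi(G,\preceq)$ is TDI.*

In our examples for Theorem 1.3(i), each odd component contributes one unit to the gap. The last theorem shows that the number of odd components does not bound the gap in general.

**Theorem 1.6** *For every even $k\ge6$, there is a preference system on $k^2$ vertices, with maximum degree four and integral $FSM(G,\preceq)$, such that $G^*$ has exactly one odd component and $\tau(\mathbf 1)-\nu(\mathbf 1)\ge(k-4)/8$.*

We make three remarks. First, the integrality hypothesis cannot be dropped. Every strict system is totally dual half-integral [3], but a 4-cycle with all vertices tied has $(\frac13,\frac13,\frac13,\frac13)$ as a vertex of its polytope. We make no claim about the complexity of testing integrality when there are ties.

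Second, in a strict system an edge that is positive at some feasible point has its stability inequality tight at every feasible point. This fails with ties. In its place we use a fixed-point argument (Lemma 2.3) to control which inequalities can be tight everywhere.

Third, several tools are borrowed. Lemma 2.1 is Fulkerson's peeling argument [7], and together with Lemma 2.2 it appears in [20, Lemma 4.8] and [21, Lemma 3.13]. The bipartite double cover comes from [1], and the fixed-point view of stability from [6, 18]. Prefix sums along preference lists are used in [19, 20]. The examples rest on the classical fact that the degree equations can describe the perfect matching polytope of a nonbipartite graph such as $K_4$. The graph in Theorem 1.6 is a variant of the Escher walls of Lovász and Schrijver (see [14]).

## 2 Preliminaries

Write $P=FSM(G,\preceq)$, and use $\equiv$ for equality at every point of $P$. Put $p_u(e)=x(\varphi_u(e))$, so that $x(\varphi(uv))=p_u(uv)+p_v(uv)-x(uv)$.

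The *slacks* are the affine functions $1-x(\delta(v))$, $x(\varphi(e))-1$ and $x(e)$. Each takes the value $0$ or $1$ at every stable matching. A *sum of slacks* is a nonnegative integral combination of them. Comparing coefficients shows that
$$w\text{ has a stable cover of cost }k\iff k-w^Tx\text{ is a sum of slacks}.\tag{2.1}$$

A slack is *implicit* if it vanishes on $P$. A vertex $v$ is *full* if $x(\delta(v))\equiv1$. An edge $e$ is *tight* if $x(\varphi(e))\equiv1$. It is *dead* if $x(e)\equiv0$, and *live* otherwise. Let $\mathcal L$ be the set of integral combinations of implicit slacks. We call an affine function *integral* if its coefficients and its constant term are integers.

**Lemma 2.1** *If $P$ is integral and $w\in\mathbb Z^E$, then $\nu(w)-w^Tx$ is a sum of slacks plus an integral affine function vanishing on $P$.*

**Proof.** Let $c$ be an integral affine function with minimum $0$ on $P$. If $c\not\equiv0$, then some slack $s\not\equiv0$ vanishes on the face where $c=0$. At every vertex outside that face, $c\ge1\ge s$. So $c-s$ again has minimum $0$ on $P$, and the sum of its values at the vertices is smaller. Repeat, starting from $c=\nu(w)-w^Tx$. ∎

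**Lemma 2.2** *Every member of $\mathcal L$ is a sum of slacks. Moreover, there are $y\in\mathbb Z_+^V$ and $z,r\in\mathbb Z_+^E$, whose supports are the full vertices, the tight edges and the dead edges, respectively, such that*
$$r(uv)=y(u)+y(v)-z(\psi(uv))\qquad(uv\in E).$$

**Proof.** Let $c$ be the sum of all implicit slacks. By LP duality, $-c$ is a nonnegative rational combination of slacks. Only implicit slacks occur in it, because $c\equiv0$. Adding $c$ and clearing denominators expresses the zero function as a combination of all implicit slacks with positive integral coefficients. These coefficients are the required $y,z,r$. Adding a large multiple of this identity to a member of $\mathcal L$ proves the first assertion. ∎

We shall use the following standard fact about rotations in a strict bipartite system, whose two sides are called men and women (see [9], [8, Section 2.5] and [11]). Every stable matching can be reached from the man-optimal one through a sequence of stable matchings covering the same vertices. At each step, every man who changes partner moves to the first woman on his list who prefers him to her current partner.

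The next lemma does not assume that $P$ is integral.

**Lemma 2.3** *If an edge $f=uv$ is dead and tight, then all stable matchings dominate $f$ at the same end.*

**Proof.** Every stable matching avoids $f$ and dominates it at exactly one end. Suppose that $M_0$ dominates it at $u$ and $M_1$ at $v$.

(1) We may assume that $G$ is bipartite, with $u$ a man.

Indeed, consider the bipartite double cover of $G$ with the inherited preferences. Averaging over the two copies of each edge maps its polytope into $P$, and each slack at the image is the average of two slacks. So both copies of $f$ are dead and tight. The matchings $M_0$ and $M_1$ lift to stable matchings of the cover, and (1) follows.

For $i=0,1$, break the ties so that the edges of $M_i$ come first in their classes and $f$ comes last in its classes. Call the resulting strict system $\sigma_i$. Then $M_i$ is stable in $\sigma_i$, the set $\varphi(f)$ is unchanged, and $FSM(\sigma_i)\subseteq P$.

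(2) All stable matchings of $\sigma_i$ dominate $f$ at the same end.

Otherwise the man-optimal matching dominates $f$ at $u$, and some rotation step moves $u$ from an edge better than $f$ to an edge worse than $f$. Before this step $f$ is not dominated at $v$, and after it $f$ is. So before the step $v$ is matched and prefers $u$ to her partner. Then $u$ cannot move past $v$, a contradiction. This proves (2).

Define $E\times E$ matrices $A_0,A_{1/2},A_1$ by letting row $e$ be the incidence vector of $\varphi(e)-\{e\}$, computed in $\sigma_0$, in $\preceq$ and in $\sigma_1$, respectively. Define $A_s$ for all $s\in[0,1]$ by piecewise linear interpolation. Entrywise, $A_s\le A_{1/2}$, and $A_s\ge A_i$ for at least one $i\in\{0,1\}$.

For $x\in[0,1]^E$, put $a=p_u(f)-x(f)$, $b=p_v(f)-x(f)$ and $s=\min\{1,a\}$. By Brouwer's theorem, some $x\in[0,1]^E$ satisfies
$$x(f)=\max\{0,\,1-\max\{a,b\}\},\qquad x(e)=\max\{0,\,1-(A_sx)(e)\}\quad(e\ne f).$$

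(3) $x\in P$.

For $e\ne f$ we have $x(\varphi(e))\ge x(e)+(A_sx)(e)\ge1$. Also $x(\varphi(f))=x(f)+a+b\ge1$. For the degree inequalities, choose $i$ with $A_s\ge A_i$. At a vertex $q$ with $x(\delta(q))>0$, let $e$ be the last edge in $\sigma_i$ with $x(e)>0$. If $e\ne f$, then $x(\delta(q))\le x(e)+(A_sx)(e)=1$. If $e=f$, then $x(\delta(q))\le x(f)+\max\{a,b\}=1$. So (3) holds.

Since $f$ is dead and tight, (3) gives $x(f)=0$ and $a+b=1$. The equation for $x(f)$ then gives $\max\{a,b\}\ge1$. Hence $a=s\in\{0,1\}$, and so $x\in FSM(\sigma_s)$. By Rothblum's part of Theorem 1.1, $x$ is a convex combination of stable matchings of $\sigma_s$. Now (2) gives $a=1$ if $s=0$, and $a=0$ if $s=1$. Both contradict $a=s$. ∎

**From here until the examples in Section 3, we assume that $P$ is integral.**

Call a tight edge $e=uv$ *outer* if $p_u(e)\equiv1$ or $p_v(e)\equiv1$, and *inner* otherwise.

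**Lemma 2.4** *Every inner edge is live, and no indifference class contains two inner edges.*

**Proof.** The first assertion follows from Lemma 2.3. Suppose that inner edges $e$ and $f$ are tied at $u$. By integrality, some stable matching $M$ contains $e$, and some stable matching $M'$ misses $\varphi_u(e)$. Neither contains $f$.

At $u$, move $f$ to a class of its own immediately after its old class. The polytope $P'$ of the new system lies in $P$ and contains the incidence vectors of $M$ and $M'$. The new inequality for $e$ reads $x(\varphi(e))-x(f)\ge1$. As $e$ is tight on $P$, this forces $x(f)=0$ on $P'$. The inequality for $f$ is unchanged, so $f$ is dead and tight in the new system. But $M$ dominates $f$ at $u$ and $M'$ does not, contrary to Lemma 2.3. ∎

For each outer edge $e$, choose an end $u$ with $p_u(e)\equiv1$. Call it the *head* of $e$, and call the other end $v$ the *tail*. Since $p_v(e)-x(e)\equiv0$, we have
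$$u\text{ is full},\quad \varphi_u(e)\text{ contains all live edges at }u,\quad \varphi_v(e)-\{e\}\text{ contains no live edge}.\tag{2.2}$$

**The split graph.** At each vertex $u$, list the live edges from best to worst, placing each inner edge last in its class. If there are $j$ inner edges on this list, removing them cuts it into $j+1$ *segments*, some possibly empty. Let $F_u$ be the first segment and $L_u$ the last. The nodes of $G^*$ are the segments of all vertices, and its edges are of two kinds.

- Each live edge that is not inner joins the two segments containing it.
- Each inner edge $e=uv$ is replaced by two edges $e_u$ and $e_v$. The edge $e_u$ joins the segment following $e$ at $u$ to the segment preceding $e$ at $v$, and $e_v$ is defined symmetrically.

The node $L_u$ is *open* if $u$ is not full. All other nodes are *closed*. A component of $G^*$ is *odd* if it is nonbipartite and has no open node.

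For $x\in\mathbb R^E$, define $x^*\in\mathbb R^{E(G^*)}$ as follows. On edges of the first kind let $x^*(e)=x(e)$, and let $x^*(e_u)$ be the sum of $x$ over the live edges in $\varphi_u(e)$. Conversely, for $\xi\in\mathbb R^{E(G^*)}$, define $\xi^\circ\in\mathbb R^E$ by
$$\xi^\circ(e)=\begin{cases}0&\text{if }e\text{ is dead},\\ \xi(e_u)+\xi(e_v)-1&\text{if }e=uv\text{ is inner},\\ \xi(e)&\text{otherwise.}\end{cases}$$
For a node $N$, put $d_N(\xi)=\xi(\delta(N))-1$. Up to variables of dead edges,
$$d_N(x^*)=\begin{cases}x(\varphi(e))-1&\text{if }N\text{ immediately precedes the inner edge }e,\\ x(\delta(u))-1&\text{if }N=L_u.\end{cases}\tag{2.3}$$
In particular, the map $x\mapsto x^*$ sends each stable matching to a matching of $G^*$ covering all closed nodes. So every component without open nodes has a perfect matching.

**Lemma 2.5** *The following statements hold.*

*(i) The functions $d_N(x^*)$ for closed $N$, and all coordinates of $(x^*)^\circ-x$, belong to $\mathcal L$.*

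*(ii) If $d_N(\xi)=0$ for all closed $N$, then $(\xi^\circ)^*=\xi$ and all implicit slacks vanish at $\xi^\circ$.*

*(iii) Statement (ii) remains true when all its equations are read modulo $1$.*

**Proof.** For an inner edge $e$, the difference $(x^*)^\circ(e)-x(e)$ equals $x(\varphi(e))-1$ up to dead variables. Together with (2.3), this gives (i).

For (ii), put $x=\xi^\circ$ and use induction along the list of a vertex $u$. Let $e=uv$ be inner, and let $N$ be the segment preceding it at $u$. By the induction hypothesis and $d_N(\xi)=0$, the live edges listed before $e$ have total value $1-\xi(e_v)$. Adding $x(e)$ gives $x^*(e_u)=\xi(e_u)$. Thus $x^*=\xi$.

By (2.3), the slacks of full vertices and the stability slacks of inner edges vanish at $x$. By (2.2), the stability slack of an outer edge with head $u$ equals $x(\delta(u))-1$ up to dead variables, so it vanishes too. The same computation modulo $1$ proves (iii). ∎

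## 3 Proofs of Theorems

We begin with Theorem 1.5. For an odd component $\Gamma$, put
$$g_\Gamma(x)=\tfrac12\sum_{N\in V(\Gamma)}d_N(x^*)=x^*(E(\Gamma))-\tfrac12|V(\Gamma)|.$$

**Lemma 3.1** *For every $w\in\mathbb Z^E$, there is a set $\mathcal S$ of odd components such that*
$$\nu(w)-w^Tx+\sum_{\Gamma\in\mathcal S}g_\Gamma(x)$$
*is a sum of slacks.*

**Proof.** Let $c$ be the integral affine function given by Lemma 2.1. The affine hull of $P$ is the common zero set of the implicit slacks. So, by Lemma 2.5(ii), $c(\xi^\circ)$ vanishes on the nonempty affine space where $d_N(\xi)=0$ for all closed $N$. Hence
$$c(\xi^\circ)=\sum_N\lambda_Nd_N(\xi)$$
for some real numbers $\lambda_N$ that vanish at open nodes. The left side is integral, so $\lambda_N+\lambda_{N'}\in\mathbb Z$ for every edge $NN'$.

On a component with an open node, $\lambda$ is therefore integral. A bipartite component without open nodes has two sides of equal size. There we may add a constant to $\lambda$ on one side and subtract it on the other, so as to make $\lambda$ integral. On an odd component, $\lambda$ takes all its values in $\mathbb Z$ or all its values in $\frac12+\mathbb Z$. Let $\mathcal S$ consist of the components of the last type.

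Substituting $\xi=x^*$ and applying Lemma 2.5(i), we obtain $c+\sum_{\Gamma\in\mathcal S}g_\Gamma\in\mathcal L$. Lemma 2.2 completes the proof. ∎

**Proof of Theorem 1.5.** Since $2g_\Gamma\in\mathcal L$, Lemmas 2.2 and 3.1 show that $2\nu(w)-2w^Tx$ is a sum of slacks. Halving the corresponding stable cover for $2w$ proves (i). If there is no odd component, then Lemma 3.1 and (2.1) give $\tau(w)=\nu(w)$.

Conversely, let $\Gamma$ be an odd component, and define $w$ by $w^Tx=x^*(E(\Gamma))$. Then $\nu(w)-w^Tx=-g_\Gamma(x)$. If the system were TDI, this function would be a sum of slacks. Since it vanishes on $P$, it would belong to $\mathcal L$.

Let $\xi$ be $\frac12$ on an odd cycle of $\Gamma$ and $0$ elsewhere. By Lemma 2.5(iii), every member of $\mathcal L$ has an integer value at $\xi^\circ$. The same lemma gives $g_\Gamma(\xi^\circ)\in\frac12+\mathbb Z$, because $|V(\Gamma)|$ is even. This contradiction proves (ii).

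Adjacent nodes of $G^*$ belong to adjacent vertices of $G$. So $G^*$ is bipartite whenever $G$ is, and (iii) follows. ∎

To prove Theorem 1.3(ii), we need the structure of the odd components. We orient some edges of $G^*$ and call them *arrows*.

- Each edge $e_u$ is directed away from the segment following $e$ at $u$.
- Each live outer edge is directed from its tail $v$ to its head $u$. It runs from $F_v$ to $L_u$, since it precedes every inner edge at $v$ and follows every inner edge at $u$.

By (2.2), each node emits at most one arrow. The arrows of the first kind form a bijection from the segments that are not first to the segments that are not last.

Fix $y,z,r$ as in Lemma 2.2. For a segment $N$ of $u$, let $Z_N$ consist of the inner edges listed after $N$ at $u$ and the outer edges with head $u$. Define the *potential*
$$\mu(N)=y(u)-z(Z_N).$$
It vanishes at open nodes, and it increases by $z(e)>0$ whenever the list of $u$ passes an inner edge $e$.

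Let $NN'$ be an edge of $G^*$ arising from the live edge $e$ of $G$. By (2.2) and Lemma 2.4, the tight edges in $\psi(e)$ are exactly those in the disjoint union $Z_N\cup Z_{N'}$. Consequently,
$$\mu(N)+\mu(N')=r(e)=0.\tag{3.1}$$

**Lemma 3.2** *Every closed node $N$ with $\mu(N)\le0$ receives an arrow.*

**Proof.** Write $\alpha^+=\max\{\alpha,0\}$ and $\alpha^-=\max\{-\alpha,0\}$. We first show that

(1) $\sum_{v\in V}\mu(F_v)^+=\sum_{u\in V}\mu(L_u)^-$.

For $x\in P$, we have $x^*(\delta(N))=1$ whenever $\mu(N)\ne0$. So $\sum_N\mu(N)=\sum_N\mu(N)\,x^*(\delta(N))=0$ by (3.1). Thus $\sum_N\mu(N)^+=\sum_N\mu(N)^-$. Each arrow of the first kind, from $N$ to $N'$, satisfies $\mu(N)^+=\mu(N')^-$. Cancelling these terms gives (1).

For each vertex $u$, number the outer edges with head $u$ so that $f_1\preceq_u\dots\preceq_uf_k$, and put
$$b(f_j)=y(u)-\sum_{i\ge j}z(f_i).$$
Call an outer edge $f$ *active* if $b(f)\le0$, and in that case put $\ell(f)=\min\{z(f),-b(f)\}$. The intervals $[b(f_j),\,b(f_j)+z(f_j)]$ tile $[\mu(L_u),\,y(u)]$, and $y(u)\ge0$. Therefore

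(2) the values $\ell(f)$ of the active edges with head $u$ add up to $\mu(L_u)^-$.

Next we show that

(3) every active edge is live.

Let $B_v$ be the set of active edges with tail $v$. Suppose $B_v\ne\emptyset$. Let $f$ be a member that $v$ likes best, and say $f=f_j$ in the numbering at its head $u$. By (2.2), $\psi(f)$ contains the three disjoint sets $\{f_j,\dots,f_k\}$, $Z_{F_v}$ and $B_v-\{f\}$. Hence $r(f)\le b(f)+\mu(F_v)-z(B_v-\{f\})$, which yields
$$\mu(F_v)\ge r(f)+\ell(B_v).$$
If $B_v$ contains a dead edge, then $f$ is dead by (2.2), and so $r(f)>0$. Thus $\mu(F_v)^+\ge\ell(B_v)$ for every $v$, with strict inequality if $B_v$ contains a dead edge. By (1) and (2), the two sides have the same sum over $V$. This proves (3).

Only last segments need to be considered in the lemma. If $L_u$ is closed and $\mu(L_u)\le0$, then $y(u)>0$. So $f_1$ exists, and it is active because $b(f_1)=\mu(L_u)$. By (3), it is an arrow into $L_u$. ∎

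**Lemma 3.3** *Each node of an odd component emits exactly one arrow and receives exactly one. Moreover, there is $x\in P$ such that $x^*$ is $\frac12$ on the arrows of all odd components and $0$ on their other edges.*

**Proof.** By (3.1), $\mu$ vanishes on an odd component. By Lemma 3.2, each of its nodes receives an arrow. Each node emits at most one, so the first assertion follows.

A component on which $\mu$ is not identically zero has no open node. By (3.1), it is bipartite, with the positive nodes on one side and the negative nodes on the other. The two sides have equal size. By Lemma 3.2, the arrows leaving its positive nodes therefore form a perfect matching.

Fix $x_0\in P$, and define $\xi$ on the components of $G^*$ as follows.

- On a component with nonzero potential, let $\xi$ be $1$ on the arrows leaving positive nodes and $0$ elsewhere.
- On an odd component, let $\xi$ be $\frac12$ on the arrows and $0$ elsewhere.
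- On every other component, let $\xi$ agree with $x_0^*$.

Put $x=\xi^\circ$. By Lemma 2.5(ii), $x^*=\xi$ and all implicit slacks vanish at $x$. The degree inequalities follow from (2.3). The two segments following an inner edge $e=uv$ have potentials summing to $z(e)>0$. So $\xi(e_u)=1$ or $\xi(e_v)=1$, and hence $x\ge0$.

If an arrow $a$ leaves a segment $N$ of $u$ and arises from the edge $\bar a$ of $G$, then
$$\xi(a)=p_u(\bar a),\qquad\text{and}\qquad \bar a\preceq_u e\ \text{ for all }e\in N.\tag{3.2}$$
It remains to prove $x(\varphi(e))\ge1$ for each edge $e=uv$ that is not tight. It suffices to have $p_u(e)\ge1$ or $p_v(e)\ge1$. There are four cases.

*Case 1. The edge $e$ is live and lies in a component with nonzero potential.* Apply (3.2) at its positive end.

*Case 2. The edge $e$ is live and lies in an odd component.* It is not an arrow, so $x(e)=0$. By (3.2), both $p_u(e)$ and $p_v(e)$ are at least $\frac12$.

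*Case 3. The edge $e$ is live and lies in another component.* Suppose that $e$ is tied with an inner edge $f$, say at $u$. The segment following $f$ at $u$ has positive potential, so $p_u(e)=p_u(f)=1$. If there is no such $f$, then $p_u(e)$, $p_v(e)$ and $x(e)$ are sums of coordinates of $\xi$ within this component. In that event $x(\varphi(e))=x_0(\varphi(e))\ge1$.

*Case 4. The edge $e$ is dead.* Here $z(e)=0$ and $r(e)>0$, so we may assume that $y(u)>z(\psi_u(e))$. If some outer edge $f$ with head $u$ has $f\preceq_ue$, then $p_u(e)=1$.

Otherwise, let $N$ be the segment following the last inner edge that $u$ strictly prefers to $e$, or let $N=F_u$ if there is none. Then $Z_N\subseteq\psi_u(e)$, so $\mu(N)>0$. Thus $N$ emits an arrow $a$ with $p_u(\bar a)=1$, and it is enough to check that $\bar a\preceq_ue$. This is clear if $N\ne F_u$. If $N=F_u$, then $\bar a$ is the best live edge at $u$. Now $\varphi_u(e)$ must contain a live edge, since otherwise $x(\varphi(e))\equiv p_v(e)\le1$ and $e$ would be tight. So again $\bar a\preceq_ue$. ∎

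**Proof of Theorem 1.3(ii).** The point given by Lemma 3.3 is the expected incidence vector of a random stable matching $M$. On each odd component, $M$ induces a perfect matching consisting of arrows. Color a node of an odd component *red* if it is matched by the arrow it emits, and *blue* otherwise. Each such node is blue with probability $\frac12$.

The potential strictly increases along each list, so each vertex of $G$ has at most one segment in an odd component. We can therefore fix $M$ so that at most $\lfloor t/2\rfloor$ blue nodes belong to tied vertices. Let $k_\Gamma$ of these nodes lie in the odd component $\Gamma$. Let $C_\Gamma$ consist of these $k_\Gamma$ nodes and all red nodes of $\Gamma$, so that $|C_\Gamma|=\frac12|V(\Gamma)|+k_\Gamma$.

We claim that $C_\Gamma$ meets every edge of $\Gamma$. An arrow used by the induced matching starts at a red node, and an unused arrow ends at one. Any other edge $e$ of $\Gamma$ is an edge of $G$, and $M$ dominates it at some end $u$. Let $N$ be the segment of $u$ containing $e$. If $N\notin C_\Gamma$, then $u$ is not tied and $N$ is matched by the arrow it receives. That arrow is either of the first kind or the last live edge at $u$. In both cases, $M$ contains no edge listed at or before $e$ at $u$. As $u$ is not tied, $M$ misses $\varphi_u(e)$. This contradiction proves the claim.

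Let $U_\Gamma$ be the set of edges of $\Gamma$ with both ends in $C_\Gamma$. By the claim,
$$k_\Gamma-g_\Gamma(x)=x^*(U_\Gamma)-\sum_{N\in C_\Gamma}d_N(x^*).$$
The right side is a sum of slacks, by Lemmas 2.2 and 2.5(i). Add these functions, for $\Gamma\in\mathcal S$, to the function in Lemma 3.1. By (2.1), we obtain a stable cover of cost
$$\nu(w)+\sum_{\Gamma\in\mathcal S}k_\Gamma\le\nu(w)+\lfloor t/2\rfloor.\qquad∎$$

We turn to the examples, which share the following lemma.

**Lemma 3.4** *Let $G$ have an even number $n$ of vertices, a Hamilton cycle $D$, and no two vertex-disjoint odd cycles. Orient $D$ cyclically. Suppose that each vertex ranks its outgoing edge of $D$ strictly first and has its incoming edge in its last class. Suppose also that every other edge is in the last class of at least one of its ends. Then*

*(i) $FSM(G,\preceq)$ is integral, no edge is inner, and $\nu(\mathbf 1)=n/2$; and*

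*(ii) $\tau(\mathbf 1)$ is at least the minimum size of a vertex cover of $G$.*

**Proof.** The edge $e$ of $D$ entering $v$ has $\varphi(e)=\delta(v)$, so every vertex is full. Each edge $e$ has an end $h(e)$ at which it lies in the last class, so $\varphi(e)\supseteq\delta(h(e))$. Therefore no edge is inner, and
$$FSM(G,\preceq)=\{x\ge0:\ x(\delta(v))=1\text{ for all }v\}.$$
A vertex of this polytope is $1$ on a matching and $\frac12$ on disjoint odd cycles covering the remaining vertices of $G$ (see [16, Chapter 30]). The number of these cycles is even because $n$ is even, and it is at most one by hypothesis. So there are none, and (i) holds.

Let $(y,z)$ be a stable cover for $w=\mathbf 1$, and put $y'(v)=y(v)-z(\{e:h(e)=v\})$. Its cost is $y'(V)$. For every edge $uv$,
$$y'(u)+y'(v)\ge y(u)+y(v)-z(\psi(uv))\ge1.$$
Since $y'$ is integral, $C=\{v:y'(v)\ge1\}$ is a vertex cover, and $|C\cap\{u,v\}|\le y'(u)+y'(v)$ for every edge $uv$. Summing over a perfect matching gives $|C|\le y'(V)$. ∎

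**Proof of Theorem 1.3(i).** Give $K_4$ the following preference lists, where braces indicate ties:
$$1:\ 2,\{3,4\}\qquad\quad 2:\ 3,\{4,1\}\qquad\quad 3:\ 4,1,2\qquad\quad 4:\ 1,2,3.$$
Lemma 3.4 applies with $D=12341$. So the polytope is integral, $\nu(\mathbf 1)=2$ and $\tau(\mathbf 1)\ge3$.

Take $\lfloor t/2\rfloor$ disjoint copies of this system, or a single edge if $t=0$. If $t$ is odd, add a path with two edges whose middle vertex is indifferent between them; its polytope is the integral segment $x_1+x_2=1$, $x\ge0$. The polytope of the union is a product of integral polytopes, and both $\tau$ and $\nu$ add over components. So the gap is at least $\lfloor t/2\rfloor$, and part (ii) gives equality. ∎

**Proof of Theorem 1.6.** Start with the $k\times k$ grid on $\{1,\dots,k\}^2$. Join each boundary vertex $(i,j)$ to $(k+1-i,\,k+1-j)$ by a *new* edge. The resulting graph $G$ has $n=k^2$ vertices. The four corners have degree three and all other vertices have degree four, so $|E|=2n-2$.

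Each new edge joins two vertices of the same chessboard color. So a cycle is odd exactly when it uses an odd number of new edges. Drawing the new edges through a crosscap embeds $G$ in the projective plane with every odd cycle one-sided. Hence any two odd cycles meet.

Since $k$ is even, the grid has a Hamilton cycle. Orient it, and let each vertex rank its outgoing edge first and tie all its other edges. Then Lemma 3.4 applies.

Let $C$ be a vertex cover, and let $U$ be the set of edges with both ends in $C$. Every odd cycle contains an edge of $U$. For $1\le i\le k/2$, consider the subgraph formed by rows $i$ and $k+1-i$, column $i$, and the new edge from $(i,1)$ to $(k+1-i,k)$. These $k/2$ subgraphs are edge-disjoint, and each contains an odd cycle. Thus $|U|\ge k/2$, and
$$4|C|\ge|E|+|U|\ge2n-2+k/2.$$
By Lemma 3.4, $\tau(\mathbf 1)-\nu(\mathbf 1)\ge(k-4)/8>0$.

By Theorem 1.5(ii), $G^*$ has an odd component. Since no edge is inner, $G^*$ is a subgraph of $G$. As any two odd cycles of $G$ meet, there is only one such component. ∎
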